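# Secant Updates of Sparse Factors That Converge Globally at Broyden's Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a secant method for sparse nonsymmetric systems $F(x)=0$ in which triangular factors are updated directly and never recomputed. On the level set of the starting point, the Jacobian $J$ is assumed to have a bounded inverse and a known Lipschitz bound. Neither monotonicity nor accurate initial data are required. In exact arithmetic the convergence is q-superlinear, and $\|F(x_k)\|\le (M/k)^{k/2}\|F(x_0)\|$ for every $k\ge1$. Here $M$ depends only on a log-determinant measure of the initial matrix error and on a Kantorovich number taken in the Frobenius norm. All but at most $M$ iterations use one function value and $O(N)$ operations, where $N$ is the sum of the squared block sizes in a tree decomposition of the pattern of $J^TJ$. For band matrices and regular grids this is the order of one sparse triangular solve. The other iterations use at most two function values and an expected $O(N\log 2n)$ operations. The rate is the one Broyden's dense method attains locally, and no deterministic method has a better dimension-free rate, apart from the constant in $M$.

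**1. Introduction.** Let $F:\mathbf R^n\to\mathbf R^n$ be continuously differentiable, with Jacobian $J$. The problem is to find a zero of $F$ from a point $x_0$ which need not be near one. Write $\|\cdot\|$ for the Euclidean norm, fix $p=2$ or $p=\infty$, and put $\Omega=\{x:\|F(x)\|\le\|F(x_0)\|\}$. Assume that $J$ is nonsingular on $\Omega$ and that there are $\beta,\omega>0$ such that

$$\|J(x)^{-1}v\|_p\le\beta\|v\|,\qquad \|[J(x+s)-J(x)]J(x)^{-1}\|_F\le\omega\|s\|_p \tag{1.1}$$

for $x\in\Omega$, $v\in\mathbf R^n$ and $\|s\|_p\le1/\omega$. Such constants exist if $\Omega$ is bounded and $J$ is locally Lipschitz. The nonlinearity is measured by the Kantorovich number

$$h=\omega\beta\|F(x_0)\|.$$

Broyden's methods [1] use one function value and $O(n^2)$ operations per step, and they converge locally and q-superlinearly [2]. Near a zero, and with a good initial matrix, they satisfy an estimate of the form

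$$\|F(x_k)\|\le(M/k)^{k/2}\|F(x_0)\|, \tag{1.2}$$

in a suitable norm, with no explicit dependence of $M$ on $n$; see [11], [16].

Sparsity will be described by sets $C_1,\dots,C_q$ covering $\{1,\dots,n\}$. Each component $F_i$ is to depend only on the variables in one set $C_{j(i)}$. For $j>1$,

$$S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})\quad\text{is to lie in one of } C_1,\dots,C_{j-1}, \tag{1.3}$$

and $S_1$ is empty. This is a tree decomposition of the pattern of $J^TJ$, the pattern used to reserve storage for elimination with partial pivoting [8]. Define

$$Z=\{A\in\mathbf R^{n\times n}:\text{ each row } i\text{ is supported in }C_{j(i)}\},\qquad N=\sum_j|C_j|^2 .$$

A factorization organized in these blocks takes $O(\sum|C_j|^3)$ operations, and a solve takes $O(N)$. The question considered here is whether (1.2) can be had for $O(N)$ operations per step.

The standard sparse methods do not provide this. Schubert's update [21] calls for a new factorization at every step. Storing Broyden's corrections beside an old factorization adds $O(kn)$ operations to step $k$. Dennis and Marwil [4] proposed updating the factor $U$ itself. Their local theorem requires periodic refactorization and the omission of certain row updates, and they conjectured that their method needs both precautions. Johnson and Austria [14] obtained local superlinear convergence without restarts by updating $U$ and $L^{-1}$, and Martínez [18] gave a family of such methods. However, $L^{-1}$ is seldom sparse. For minimization, Yamashita [23] obtained a locally superlinear sparse method from positive definite matrix completion. His construction is the closest to the present one, but it requires a symmetric positive definite Jacobian.

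Global results are of two kinds. Griewank [10] proved asymptotic convergence for dense Broyden-like methods with a line search. Jiang and Mokhtari [13] proved an explicit global superlinear rate and allowed sparsity. Their rate requires strong monotonicity, the corresponding $M$ contains the square of a condition number, and each step involves inner iterations.

The method below satisfies (1.2) under (1.1) alone, from any positive definite initial approximation. There are two new ingredients. The first turns a nonsymmetric secant equation into a positive definite one of order $2n$. Unlike updates that sample $J^TJ$, such as [17], this needs no products with $J^T$. The second ingredient detects when the larger matrix has ceased to represent a nonsingular Jacobian, and corrects it with one function value.

Section 2 describes the method and Section 3 gives the convergence theory. Operation counts, examples and a lower bound are in Section 4. Arithmetic is exact throughout.

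**2. A Lifted Updating Method.** Write vectors of $\mathbf R^{2n}$ as pairs, and let $K[w]=w^TKw$. For $A\in\mathbf R^{n\times n}$ define

$$T_A=\begin{bmatrix}A&-I\\0&I\end{bmatrix},\qquad K_A=T_A^TT_A=\begin{bmatrix}A^TA&-A^T\\-A&2I\end{bmatrix}.$$

Then

$$K_A[(s,v)]=\|As-v\|^2+\|v\|^2\ge\tfrac12\|As\|^2, \tag{2.1}$$

and $K_A$ is positive definite when $A$ is nonsingular. The point of the definition is that

$$As=y\quad\text{implies}\quad K_Az=g,\qquad\text{where } z=(s,y),\quad g=(0,y). \tag{2.2}$$

Thus an ordinary secant pair supplies a symmetric secant equation, and its curvature $g^Tz=\|y\|^2$ is positive whenever $y\ne0$. Also, the first half of $-K_{J(x)}^{-1}(0,F(x))$ is the Newton step. We therefore maintain a positive definite approximation $H$ to $K_{J(x)}^{-1}$.

Let $\hat C_j$ consist of $C_j$ and the indices $n+i$ for which $j(i)=j$. The rows of $J(x_0)$ are independent, so $|\hat C_j|\le2|C_j|$. The sets $\hat C_j$ satisfy (1.3) with the same $S_j$. If $A\in Z$, then $K_A$ is supported on the blocks $\hat C_j\times\hat C_j$.

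Given a positive definite $X$ of order $2n$, let $L_j$ be the lower Cholesky factor of its principal submatrix on $\hat C_j$, with $S_j$ ordered first. The sets $V_j=\hat C_j\setminus S_j$ partition the indices. Define $R$ and $\mathcal C(X)$ by

$$(Rw)_{V_j}=(L_j^{-1}w_{\hat C_j})_{V_j},\qquad \mathcal C(X)=(R^TR)^{-1}. \tag{2.3}$$

In the order $V_1,\dots,V_q$, the matrix $R$ is lower triangular and nonsingular. The matrix $\mathcal C(X)$ is the maximum determinant completion of Grone, Johnson, Sá and Wolkowicz [12]. Applying it after each update is Yamashita's idea [23]. Only the factors $L_j$ are stored.

The usual update is the BFGS formula for the pair (2.2):

$$H^\sharp=\Big(I-\frac{zg^T}{\|y\|^2}\Big)H\Big(I-\frac{gz^T}{\|y\|^2}\Big)+\frac{zz^T}{\|y\|^2}. \tag{2.4}$$

If the lower right block of $H$ is $I$, then (2.4) preserves that block and changes the upper right block $G$ to $G+(s-Gy)y^T/\|y\|^2$. For $q=1$ this is exactly Broyden's second method.

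Far from a zero, $G$ may become singular although $H$ stays positive definite, and the steps may then stop revealing the error in $H$. Three definitions deal with this. Put $K=H^{-1}$, and let $-B$ be the lower left block of $K$.

Call $H$ *consistent* if $|K_B[w]-K[w]|\le\frac14K[w]$ for all $w$. Call $w$ a *witness* if

$$|K_B[w]-K[w]|>\tfrac18K[w].$$

Neither notion involves $F$. Finally, given $(s,v)$ and $y=F(x+s)-F(x)$, put

$$W=\operatorname{span}\{(s,0),(0,v),(0,Bs-y)\},\qquad Q(\tau s,u)=\|\tau y-u\|^2+\|u\|^2 .$$

The form $Q$ is computable, and it agrees on $W$ with $K_A$ for every $A$ such that $As=y$. Call $(s,v,y)$ *matched* if

$$|K[w]-Q(w)|\le Q(w)/50\qquad\text{for all }w\in W. \tag{2.5}$$

If $w\in W$ violates (2.5), the correction is the rank one weak secant update (compare [5])

$$H^\flat=H+\Big(\frac1{Q(w)}-\frac1{K[w]}\Big)ww^T. \tag{2.6}$$

*Lifted Updating Algorithm.*

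(1) Choose $x_0$ and a positive definite $H_0$ with $H_0=\mathcal C(H_0)$. Set $r=10^{-3}/\omega$ and $k=0$.

(2) Stop if $F_k=F(x_k)=0$. Otherwise, with $H=H_k$, set $(s,v)=-tH(0,F_k)$, where $t$ is the largest number in $(0,1]$ for which $\|s\|_p\le r$. Evaluate $y=F(x_k+s)-F_k$.

(3) With $z,g$ as in (2.2), test whether

$$\|y+tF_k\|\le\tfrac t2\|F_k\|\quad\text{and}\quad K[Hg-z]^{1/2}\ge\tfrac38\|y+tF_k\|. \tag{2.7}$$

If both hold, set $x_{k+1}=x_k+s$ and $H_{k+1}=\mathcal C(H^\sharp)$, and go to (6).

(4) If $(s,v,y)$ is matched, replace $(s,v)$ by a witness, scaled so that $\|s\|_p\le r$, and evaluate $y=F(x_k+s)-F_k$.

(5) Choose $w\in W$ violating (2.5). Set $x_{k+1}=x_k$ and $H_{k+1}=\mathcal C(H^\flat)$.

(6) Increase $k$ by one and return to (2).

An iteration which passes (2.7) is *regular*. It is *full* if $t=1$ and *shortened* otherwise. The remaining iterations are *repairs*. Lemmas 3.2 and 3.3 show that steps (4) and (5) can be carried out.

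We also consider the algorithm *with restoration*. In this variant, a stored copy of the initial factors is reinstated whenever the lengths $\|s\|_p$ of the regular steps, counted from the start or from the last restoration, add up to at least $1/\omega$. No Jacobian is evaluated and nothing is factored. The variant has a bound that is linear in $h$.

**3. Convergence.** The main result is Theorem 3.6. We first show that the algorithm is well defined and determine its cost. We then estimate what each update gains and what a change of Jacobian loses. The proofs of the theorem and its corollary are in Appendix 1.

Let $\psi(\lambda)=\lambda-1-\log\lambda$. Integration of $\psi'$ gives

$$\frac{(\lambda-1)^2}{2\max(1,\lambda)}\le\psi(\lambda)\le\frac{(\lambda-1)^2}{2\min(1,\lambda)}. \tag{3.1}$$

For nonsingular $A$, the error in $H$ is measured by the function of Byrd and Nocedal [3],

$$\Delta(H,A)=\operatorname{tr}(K_AH)-\log\det(K_AH)-2n=\sum_i\psi(\lambda_i)\ge0,$$

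where the $\lambda_i$ are the eigenvalues of $T_AHT_A^T$. The first lemma collects known facts about completion [12], [22], [23].

LEMMA 3.1. *Let $X$ be positive definite and $H=\mathcal C(X)$.*

(a) *$H$ and $X$ agree on every block $\hat C_j\times\hat C_j$, and $\Delta(H,A)\le\Delta(X,A)$ for every nonsingular $A\in Z$. If $X^{-1}$ is supported on the blocks, then $H=X$.*

(b) *Given the $L_j$, a product of a vector with $R^{-1}$, $H$, $K$, $B$, $B^T$ or $K_B$ takes $O(N)$ operations.*

(c) *If $H'$ is positive definite and $H'-H$ is given in factored form with rank at most two, then the factors of $\mathcal C(H')$ are obtained in $O(N)$ operations.*

*Proof.* Let $\xi$ be a standard normal vector and $w=R^{-1}\xi$, so that $w$ has covariance $H$. Let $L_j'$ be the leading block of $L_j$, indexed by $S_j$. By (2.3),

$$w_{\hat C_j}=L_j\big((L_j')^{-1}w_{S_j},\ \xi_{V_j}\big). \tag{3.2}$$

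By induction and (1.3), $w_{S_j}$ has covariance $L_j'L_j'^T$ and is independent of $\xi_{V_j}$. Hence $w_{\hat C_j}$ has covariance $L_jL_j^T$, which proves the agreement.

Since $H^{-1}=R^TR$ is supported on the blocks, $\operatorname{tr}(H^{-1}X)=2n$. The arithmetic-geometric mean inequality gives $\det X\le\det H$. Also $\operatorname{tr}(K_AH)=\operatorname{tr}(K_AX)$, and the inequality for $\Delta$ follows. If $X^{-1}$ is supported on the blocks, then $X^{-1}H$ has trace $2n$ and determinant at least one, so it is $I$.

A product with $R$ or $R^{-1}$ is one sweep through (2.3) or (3.2), and the transposed products are the reverse sweeps. Products with $B$ and $B^T$ are read from $K(s,0)$ and $K(0,v)$. This proves (b).

By (a), each block in (c) undergoes at most two symmetric rank one changes. If additions are made before subtractions, it stays positive definite. Its Cholesky factor can then be modified in $O(|\hat C_j|^2)$ operations [9]. ∎

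The next lemma is what makes the method global. It says that every failure can be traced to an error in $H$ which one function value exposes.

LEMMA 3.2. (a) *If $(s,v)$ is a witness, then $(s,v,y)$ is not matched.*

(b) *If $H$ is consistent and the triple from step* (2) *is matched, then* (2.7) *holds.*

*Proof.* Suppose $(s,v,y)$ is matched, and put $\epsilon=1/50$. On $W$ the bilinear forms of $K$ and $Q$ differ at $w,w'$ by at most $\epsilon\,Q(w)^{1/2}Q(w')^{1/2}$. Take $w=(s,0)$ and $w'=(0,u)$ with $u=Bs-y$. The two forms have the values $-u^TBs$ and $-u^Ty$, while $Q(w)=\|y\|^2$ and $Q(w')=2\|u\|^2$. Hence

$$\|Bs-y\|\le\sqrt2\,\epsilon\|y\|. \tag{3.3}$$

Now take $w=(s,v)$. By (2.1), (3.3) and $\|y\|^2\le2Q(w)$,

$$|K_B[w]^{1/2}-Q(w)^{1/2}|\le\|Bs-y\|\le2\epsilon\,Q(w)^{1/2}.$$

Together with (2.5), this gives

$$0.90\,K[w]\le\frac{(1-2\epsilon)^2}{1+\epsilon}K[w]\le K_B[w]\le\frac{(1+2\epsilon)^2}{1-\epsilon}K[w]\le1.11\,K[w].$$

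So $w$ is not a witness, which proves (a).

If $H$ is consistent, then $K_B$ is positive definite and $B$ is nonsingular. In the inner product defined by $K_B$, the operator $HK_B-I$ is selfadjoint and has norm at most $1/4$. Given $f\in\mathbf R^n$, let $\bar w=(B^{-1}f,f)$. Then $K_B\bar w=(0,f)$ and $K_B[\bar w]=\|f\|^2$, so that $K_B[H(0,f)-\bar w]\le\|f\|^2/16$. The first half of $H(0,f)$ is $Gf$, and (2.1) yields

$$\|BGf-f\|\le\tfrac{\sqrt2}4\|f\|\le0.36\|f\|. \tag{3.4}$$

In step (2), $s=-tGF_k$. By (3.3) and (3.4),

$$\|y+tF_k\|\le0.36\,t\|F_k\|+0.03\|y\|\le0.39\,t\|F_k\|+0.03\|y+tF_k\|,$$

which implies the first test in (2.7).

For the second test, put $f=y+tF_k$. The first half of $Hg-z$ is $Gy-s=Gf$. Therefore

$$K[Hg-z]\ge\tfrac45K_B[Hg-z]\ge\tfrac25\|BGf\|^2\ge\tfrac25(0.64)^2\|f\|^2\ge(\tfrac38)^2\|f\|^2.\qquad∎$$

A witness is thus requested only when $H$ is inconsistent. It is found by the power method with a random start [15]. A randomized eigenvalue computation also serves as a safeguard in [13].

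LEMMA 3.3. *If $H$ is not consistent, a witness can be found with probability one, using no function values and an expected $O(N\log2n)$ operations.*

*Proof.* In the inner product defined by $K$, the operator $P=HK_B-I$ is selfadjoint and has norm greater than $1/4$. Start with $u=R^{-1}\xi$, where $\xi$ is standard normal. Replace $u$ by $Pu$ until $\|Pu\|_K>\|u\|_K/8$.

If the first $m$ tests fail, then the component of the starting vector along a dominant eigenvector is at most $2^{-m}$ times its norm. The starting direction is uniformly distributed for this inner product, so this event has probability at most $2^{-m}\sqrt{2n}$. The expected number of tests is therefore $O(\log2n)$.

On stopping, put $w_\pm=u/\|u\|_K\pm Pu/\|Pu\|_K$. Then

$$K[w_+]+K[w_-]=4,\qquad (K_B-K)[w_+]-(K_B-K)[w_-]=4\frac{\|Pu\|_K}{\|u\|_K}>\frac12 .$$

Hence one of $w_\pm$ is a witness. ∎

We next compute the effect of the two updates. The identity behind (a) is closely related to Fletcher's variational characterization of the BFGS formula [6].

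LEMMA 3.4. *Let $A$ be nonsingular.*

(a) *If $As=y\ne0$ and $\eta=K[Hg-z]^{1/2}/\|y\|$, then $H^\sharp$ is positive definite and*

$$\Delta(H,A)-\Delta(H^\sharp,A)\ge\frac12\Big(\frac\eta{1+\eta}\Big)^2 .$$

(b) *If $Q(w)>0$, then $H^\flat$ is positive definite and*

$$\Delta(H,A)-\Delta(H^\flat,A)=\psi\Big(\frac{K_A[w]}{K[w]}\Big)-\psi\Big(\frac{K_A[w]}{Q(w)}\Big).$$

*Proof.* Put $b=H[g]/\|y\|^2$ and $c=K[z]/\|y\|^2$. Then $\eta^2=b+c-2$, and $bc\ge1$ by the Cauchy–Schwarz inequality. The BFGS formula preserves positive definiteness and multiplies $\det H$ by $c$; see [3]. Since $K_Az=g$, expansion of (2.4) gives $\operatorname{tr}K_A(H^\sharp-H)=1-b$. The decrease in $\Delta$ is thus

$$b-1+\log c=\eta^2-\psi(c).$$

Define $\lambda\ge1$ by $\lambda+1/\lambda=2+\eta^2$. Then $\lambda\ge1+\eta$ and $\eta^2=\psi(\lambda)+\psi(1/\lambda)$. Since $c+1/c\le b+c$, we have $1/\lambda\le c\le\lambda$. Convexity and $\psi(1/\lambda)\le\psi(\lambda)$ give $\psi(c)\le\psi(\lambda)$. The decrease is therefore at least $\psi(1/\lambda)$, and (3.1) proves (a).

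The rank one change (2.6) multiplies $\det H$ by $K[w]/Q(w)>0$, so it preserves positive definiteness. It adds $K_A[w]/Q(w)-K_A[w]/K[w]$ to the trace term. This proves (b). ∎

The last lemma is a bounded deterioration estimate which does not require $\Delta$ to be small.

LEMMA 3.5. *Let $A$ be nonsingular, and let $A'=(I+E)A$ with $\|E\|_F\le\delta\le0.08$. With $\Delta=\Delta(H,A)$,*

$$\Delta(H,A')\le\Delta+3\delta\big(2\Delta+\sqrt{2\Delta}\big)+9\delta^2 .$$

*Proof.* We have

$$T_{A'}=(I+\hat E)T_A,\qquad \hat E=\begin{bmatrix}E&E\\0&0\end{bmatrix},\qquad\|\hat E\|_F\le\sqrt2\,\delta. \tag{3.5}$$

Put $Y=(I+\hat E)^T(I+\hat E)-I$ and $\tilde H=T_AHT_A^T$. Then $\|Y\|_F\le3\delta$ and

$$\Delta(H,A')-\Delta=\operatorname{tr}Y(\tilde H-I)+[\operatorname{tr}Y-\log\det(I+Y)].$$

By (3.1) the bracket is at most $\|Y\|_F^2$. The left side of (3.1) also implies $|\lambda-1|\le2\psi(\lambda)+\sqrt{2\psi(\lambda)}$. Applied to the eigenvalues of $\tilde H$, this gives $\|\tilde H-I\|_F\le2\Delta+\sqrt{2\Delta}$. The Cauchy–Schwarz inequality completes the proof. ∎

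THEOREM 3.6. *Let $F$ be continuously differentiable, let $J(x)\in Z$ for all $x$, and assume* (1.1). *Define*

$$\Delta_0=\Delta(H_0,J(x_0)),\qquad D=\big[(1+\sqrt{\Delta_0})\,e^{20h}-1\big]^2,\qquad M=4\cdot10^4\,D.$$

*With probability one the lifted updating algorithm is well defined, and the following hold.*

(a) *The iterates either reach a zero of $F$ or converge q-superlinearly to one. Over the iterations performed,*

$$\sum_{k\ge0}\frac{\|F_{k+1}\|^2}{\|F_k\|^2}\le M,\qquad\text{and}\qquad\|F_k\|\le\Big(\frac Mk\Big)^{k/2}\|F_0\|\quad(k\ge1).$$

(b) *At most $M$ iterations are shortened steps or repairs. A regular iteration takes one function value and $O(N)$ operations. A repair takes at most two function values and an expected $O(N\log2n)$ operations. The storage is $O(N)$.*

(c) *If $M<1$, then every iteration is a full regular step, no random numbers are used, and* (a) *holds with $41D$ in place of $M$.*

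(d) *Suppose $\bar\Delta=\sup_{x\in\Omega}\Delta(H_0,J(x))$ is finite. Then the algorithm with restoration satisfies* (a) *and* (b) *with $M=c_0(1+h)(1+\bar\Delta)$, where $c_0$ is an absolute constant.*

For $h\le1$ we have $M=O(\Delta_0+h^2)$. All implied constants are independent of $n$, of the pattern, and of the condition number of $J$. Knowledge of $\omega$ is needed only for the explicit bounds.

COROLLARY 3.7. *Let $J$ be locally Lipschitz with values in $Z$. Let $\Omega$ be bounded and $J$ nonsingular on $\Omega$. Use $r=1/(k+1)$ at iteration $k$, and omit the update in step* (5) *if $Q(w)=0$. Then, for any $H_0$ as in step* (1), *with probability one the iterates reach a zero or converge q-superlinearly to one. All but finitely many iterations are full regular steps.*

**4. Examples and a Lower Bound.** For a matrix of semibandwidth $b$, divide the variables into consecutive groups of $2b$, and let $C_j$ be the union of groups $j$ and $j+1$.

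For a fixed stencil on a regular square or cubic grid in dimension $d$, use nested dissection [7] with separators as thick as the stencil. A box of side $\ell$ contributes a set of $O(\ell^{d-1})$ points, consisting of its separator and its border. There are $O(n/\ell^d)$ such boxes for each dyadic $\ell$. Summation gives Table 1.

| Pattern | Classical factorization | Triangular solve | Regular iteration |
|---|---|---|---|
| Band | $O(nb^2)$ | $O(nb)$ | $O(nb)$ |
| Square grid | $O(n^{3/2})$ | $O(n\log n)$ | $O(n\log n)$ |
| Cubic grid | $O(n^2)$ | $O(n^{4/3})$ | $O(n^{4/3})$ |

TABLE 1

*One factorization.* Given a nonsingular $B_0\in Z$, take $H_0=K_{B_0}^{-1}$. Its blocks and their factors are found once, in $O(\sum|C_j|^3)$ operations [22]. With $E=J(x_0)B_0^{-1}-I$, the factorization in (3.5) gives

$$\Delta_0=2\|E\|_F^2+2\big(\operatorname{tr}E-\log|\det(I+E)|\big). \tag{4.1}$$

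This is at most $4\|E\|_F^2$ when $\|E\|_F\le1/2$. Thus $\Delta_0$ corresponds to the squared Frobenius error of the dense local theory.

*No factorization.* Suppose that $\|J(x)\|_2\le\Lambda$ and $\|J(x)^{-1}\|_2\le\kappa/\Lambda$ on $\Omega$. Take $H_0=\operatorname{diag}(\Lambda^{-2}I,I)$. Then $\operatorname{tr}(K_{J(x)}H_0)\le3n$ and $\det(K_{J(x)}H_0)\ge\kappa^{-2n}$. Hence $\bar\Delta\le n(1+2\log\kappa)$, and Theorem 3.6(d) gives

$$M=O\big(n(1+h)(1+\log\kappa)\big).$$

This is a global, nonsymmetric and sparse counterpart of the local rate $(n\log\kappa/k)^{k/2}$ of Rodomanov and Nesterov [20] for the BFGS method.

*Mesh independence.* Let $F(x)=Ax+(f(x_i))_{i=1}^n-a$, where $A$ is a nonsingular M-matrix and $f'\ge0$ has Lipschitz constant $\gamma$. Then $0\le J(x)^{-1}\le A^{-1}$ entrywise. So (1.1) holds for $p=\infty$, with $\beta$ the largest Euclidean norm of a row of $A^{-1}$ and $\omega=\gamma\beta\sqrt n$. Consequently

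$$h=\gamma\,(n\beta^2)\,\|F_0\|/\sqrt n .$$

For the standard Dirichlet difference Laplacian on the unit square or cube, the sine expansion gives $n\beta^2\le2^d\sum_j\lambda_j(A)^{-2}$, which is bounded as the mesh is refined. With $B_0=J(x_0)$ and a bounded root mean square initial residual, $M$ is then bounded independently of the mesh.

The form of the rate cannot be improved. The argument is the usual adversary construction [19].

PROPOSITION 4.1. *Let $0<\delta\le1/2$, $k\ge1$ and $n\ge2k+1$. Let a deterministic method evaluate $F$ at $x_0=0,x_1,\dots,x_{k-1}$ and then return $x_k$. There is an affine $F$, in general dense, with $\Delta(K_I^{-1},J)=2\delta^2$ and*

$$\|F(x_k)\|\ge\tfrac12(\delta^2/k)^{k/2}\|F(x_0)\|.$$

*Proof.* Put $\theta=\delta/\sqrt k$ and

$$F(x)=x-u_0-\theta\sum_{i=0}^{k-1}u_{i+1}u_i^Tx.$$

Here the unit vector $u_j$ is chosen orthogonal to $x_1,\dots,x_j$ and to $u_0,\dots,u_{j-1}$. Then $F(x_j)$ involves only $u_0,\dots,u_j$, so the choices can be made in turn.

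The matrix $J-I$ is nilpotent and has Frobenius norm $\delta$, so (4.1) gives the value of $\Delta$. The zero is $x_*=\sum_{i=0}^k\theta^iu_i$. Since $u_k^Tx_k=0$, we have $\|F(x_k)\|\ge(1-\theta)\|x_k-x_*\|\ge\theta^k/2$, while $\|F(x_0)\|=1$. ∎

**5. Conclusion.** Direct updates were introduced in [4] to make fresh factorizations less frequent. Theorem 3.6 shows that they can be avoided altogether, from an arbitrary starting point satisfying (1.1), while the rate of Broyden's dense method is kept up to an absolute factor in $M$. No pivot sequence or row test is involved. The theorem concerns a different update from the one in [4], and it does not decide the conjecture made there about that update.

There are several limitations. The cost is governed by the pattern of $J^TJ$, so one dense row forces $N\ge n^2$, and for irregular patterns $N$ can be much larger than the number of entries in the $LU$ factors. The constant $\omega$ is taken in the Frobenius norm and grows with $n$ for some families of problems. The numerical constants were chosen to shorten the proofs. No computational tests or rounding error analysis are offered.

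**Appendix 1.** The proofs of Theorem 3.6 and Corollary 3.7 follow.

*Proof of Theorem* 3.6. *Part* 1: *The iteration and the length of its path.* Suppose $x_k\in\Omega$ and $H_k$ is positive definite. Put $A=J(x_k)$. For any $s$ used in iteration $k$, let

$$\sigma=\omega\|s\|_p\le10^{-3},\qquad \bar A=\int_0^1J(x_k+\tau s)\,d\tau .$$

Then $\bar A\in Z$ and $\bar As=y$. By (1.1),

$$\bar A=(I+E)A,\qquad\|E\|_F\le\sigma/2. \tag{A.1}$$

So $\bar A$ is nonsingular, and $Q$, which agrees with $K_{\bar A}$ on $W$, is positive definite there.

If (2.7) fails and the trial triple is matched, then $H_k$ is inconsistent by Lemma 3.2(b). Lemma 3.3 supplies a witness, whose triple is not matched by Lemma 3.2(a). Thus step (5) is always possible when it is reached. If (2.7) holds, then $y\ne0$. In both cases $H_{k+1}$ is positive definite by Lemma 3.4.

Testing (2.5) and finding a violating $w$ involve only quadratic forms of order at most three. The costs in (b) therefore follow from Lemmas 3.1 and 3.3.

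At a regular iteration, the first test in (2.7) gives

$$\|F_{k+1}\|\le(1-t/2)\|F_k\|,\qquad\|y\|\le\tfrac32t\|F_k\|\le3(\|F_k\|-\|F_{k+1}\|). \tag{A.2}$$

Hence all iterates lie in $\Omega$. By (1.1) and (A.1),

$$\|s\|_p\le\beta\|As\|\le\frac{\beta\|y\|}{1-\sigma/2}\le3.1\,\beta(\|F_k\|-\|F_{k+1}\|). \tag{A.3}$$

Summing over the regular iterations, we obtain

$$\sum\sigma_k\le3.1\,h. \tag{A.4}$$

*Part* 2: *The gain from an update.* Put $\rho_k=\|F_{k+1}\|/\|F_k\|\le1$. Define the gain at iteration $k$ by

$$d_k=\begin{cases}\Delta(H_k,\bar A)-\Delta(H_{k+1},\bar A)&\text{at a regular iteration},\\ \Delta(H_k,A)-\Delta(H_{k+1},A)&\text{at a repair}.\end{cases}$$

By Lemma 3.1(a), completion can only increase the gain. Lemma 3.4(a) therefore gives $d_k\ge0$ at every regular iteration.

At a full step, $y+F_k=F_{k+1}$. Then (2.7) and (A.2) give $\rho_k\le1/2$ and $\eta\ge\rho_k/4$. Thus

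$$d_k\ge\frac12\Big(\frac{\rho_k}{4+\rho_k}\Big)^2\ge\frac{\rho_k^2}{41}\qquad\text{at a full step}. \tag{A.5}$$

At a repair, let $\alpha=K_A[w]/Q(w)$ and $\lambda=Q(w)/K[w]$. By (A.1) and (3.5), $T_{\bar A}=(I+\hat E)T_A$ with $\|\hat E\|_2\le10^{-3}$. Hence $0.998\le\alpha\le1.003$. Since $w$ violates (2.5), either $\lambda<1/1.02$ or $\lambda>1/0.98$. In both cases $|\alpha\lambda-1|>0.016$.

The function $\psi$ decreases up to $1$ and increases afterwards. So (3.1) gives $\psi(\alpha\lambda)>1.25\cdot10^{-4}$ and $\psi(\alpha)<5\cdot10^{-6}$. By Lemma 3.4(b),

$$d_k\ge10^{-4}\qquad\text{at a repair}. \tag{A.6}$$

*Part* 3: *The sum of the gains.* Regard a regular iteration as three operations: the second argument of $\Delta$ changes from $J(x_k)$ to $\bar A$; the matrix $H$ is updated; and the second argument changes from $\bar A$ to $J(x_{k+1})$. A repair consists of an update alone.

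By (A.1), Lemma 3.5 applies to the first change with $\delta=\sigma_k/2$. For the second, write $J(x_{k+1})=(I+E')A$, where $\|E'\|_F\le\sigma_k$. Then

$$J(x_{k+1})\bar A^{-1}-I=(E'-E)(I+E)^{-1},$$

so the lemma applies with $\delta=1.6\,\sigma_k$.

Let $U$ be the current value of $\Delta$ plus the sum of all gains so far. Initially $U=\Delta_0$, and updates leave $U$ unchanged. The gains are nonnegative, so $\Delta\le U$. A change of the second argument therefore produces a value

$$U'\le U+3\delta(2U+\sqrt{2U})+9\delta^2\le\big[(1+3\delta)\sqrt U+3\delta\big]^2 .$$

Hence $1+\sqrt{U'}\le e^{3\delta}(1+\sqrt U)$. At every stage, then,

$$1+\sqrt U\le(1+\sqrt{\Delta_0})\exp\Big(6.3\sum\sigma_k\Big). \tag{A.7}$$

By (A.4) the exponent is at most $20h$. Since $\Delta\ge0$,

$$\sum_kd_k\le D. \tag{A.8}$$

*Part* 4: *The rate.* Let $m_1$ be the number of repairs and $m_2$ the number of shortened steps. By (A.5), (A.6) and (A.8),

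$$m_1+\sum_{\text{full}}\rho_k^2\le10^4D.$$

A shortened step has $\sigma_k=10^{-3}$, so $m_2\le3100\,h$ by (A.4). Since $m_2$ is an integer and $D\ge400h^2$,

$$m_2\le m_2^2\le2.5\cdot10^4D.$$

Thus $m_1+m_2\le M$ and $\sum\rho_k^2\le M$. The arithmetic-geometric mean inequality gives

$$\frac{\|F_k\|}{\|F_0\|}=\prod_{j<k}\rho_j\le\Big(\frac Mk\Big)^{k/2}.$$

If the iteration does not stop, (A.4) shows that $x_k$ converges to a point $x_*\in\Omega$, and $F(x_*)=0$. Since $J(x_*)$ is nonsingular, $\|F(x)\|$ and $\|x-x_*\|$ are comparable near $x_*$. So $\rho_k\to0$ implies q-superlinear convergence. This proves (a) and (b).

If $M<1$, then $m_1=m_2=0$, and (c) follows from (A.5) and (A.8).

*Part* 5: *Restoration.* Parts 1 and 2 are unchanged. By (A.4), the restorations divide the run into at most $1+3.1h$ stretches. Each begins with $\Delta\le\bar\Delta$ and has $\sum\sigma_k\le1.001$. By (A.7), the gains in one stretch total at most $2e^{13}(1+\bar\Delta)$. Hence

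$$m_1+m_2+\sum_{\text{full}}\rho_k^2\le2\cdot10^4e^{13}(1+3.1h)(1+\bar\Delta)+3100\,h .$$

The remainder of Part 4 now proves (d). ∎

*Proof of Corollary* 3.7. Condition (1.1) holds for some $\beta$ and $\omega$. Lemmas 3.2 and 3.3, the positive definiteness of the updates, and (A.2) do not depend on the size of $r$. So the iteration is well defined and remains in $\Omega$. Suppose it does not stop.

From some iteration on, $r\le10^{-3}/\omega$. Parts 1–3 above use only this upper bound on the step lengths, and they apply from that iteration. Hence there are finitely many repairs, the regular steps have finite total length, and $\sum_{\text{full}}\rho_k^2<\infty$.

A shortened step at iteration $k$ has length $1/(k+1)$. These lengths have a finite sum, so the shortened steps have density zero among the iterations. Every full step at least halves the residual, and therefore $\|F_k\|=O(2^{-k/2})$. By (A.3), only finitely many steps can then be shortened. It follows that $\rho_k\to0$, and the proof ends as in Part 4. ∎

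**References**

1. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.
2. C. G. BROYDEN, J. E. DENNIS, JR. & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.
3. R. H. BYRD & J. NOCEDAL, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, v. 26, 1989, pp. 727–739.
4. J. E. DENNIS, JR. & E. S. MARWIL, "Direct secant updates of matrix factorizations," *Math. Comp.*, v. 38, 1982, pp. 459–474.
5. J. E. DENNIS, JR. & H. WOLKOWICZ, "Sizing and least-change secant methods," *SIAM J. Numer. Anal.*, v. 30, 1993, pp. 1291–1314.
6. R. FLETCHER, "A new variational result for quasi-Newton formulae," *SIAM J. Optim.*, v. 1, 1991, pp. 18–21.
7. A. GEORGE, "Nested dissection of a regular finite element mesh," *SIAM J. Numer. Anal.*, v. 10, 1973, pp. 345–363.
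8. A. GEORGE & E. NG, "An implementation of Gaussian elimination with partial pivoting for sparse systems," *SIAM J. Sci. Statist. Comput.*, v. 6, 1985, pp. 390–409.
9. P. E. GILL, G. H. GOLUB, W. MURRAY & M. A. SAUNDERS, "Methods for modifying matrix factorizations," *Math. Comp.*, v. 28, 1974, pp. 505–535.
10. A. GRIEWANK, "The 'global' convergence of Broyden-like methods with a suitable line search," *J. Austral. Math. Soc. Ser. B*, v. 28, 1986, pp. 75–92.
11. A. GRIEWANK, "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 684–705.
12. R. GRONE, C. R. JOHNSON, E. M. SÁ & H. WOLKOWICZ, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, v. 58, 1984, pp. 109–124.
13. R. JIANG & A. MOKHTARI, "Online learning guided quasi-Newton methods with global non-asymptotic convergence," arXiv:2410.02626, 2024.
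14. G. W. JOHNSON & N. H. AUSTRIA, "A quasi-Newton method employing direct secant updates of matrix factorizations," *SIAM J. Numer. Anal.*, v. 20, 1983, pp. 315–325.
15. J. KUCZYŃSKI & H. WOŹNIAKOWSKI, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, v. 13, 1992, pp. 1094–1122.
16. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's method in nonlinear equations," arXiv:2109.01974, 2021.
17. C. LIU & L. LUO, "Randomized quasi-Gauss–Newton methods for solving general nonlinear equations," arXiv:2608.27084, 2026.
18. J. M. MARTÍNEZ, "A family of quasi-Newton methods for nonlinear equations with direct secant updates of matrix factorizations," *SIAM J. Numer. Anal.*, v. 27, 1990, pp. 1034–1049.
19. A. S. NEMIROVSKY & D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
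20. A. RODOMANOV & YU. NESTEROV, "New results on superlinear convergence of classical quasi-Newton methods," *J. Optim. Theory Appl.*, v. 188, 2021, pp. 744–769.
21. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.
22. L. VANDENBERGHE & M. S. ANDERSEN, "Chordal graphs and semidefinite optimization," *Found. Trends Optim.*, v. 1, 2015, pp. 241–433.
23. N. YAMASHITA, "Sparse quasi-Newton updates with positive definite matrix completion," *Math. Programming*, v. 115, 2008, pp. 1–30.
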